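# Rotation, not conditioning, decides how accurately surrogate losses must be minimized

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate methods solve a variational inequality (VI) by partially minimizing a sequence of squared losses, reducing the optimality gap of each by a factor $\alpha^2$. Any $\alpha<1$ suffices when the operator is a gradient. For a $\mu$-strongly monotone, $L$-Lipschitz operator, the known guarantee requires $\alpha<\mu/L$, however close the operator is to a gradient. We ask which property of the operator sets the admissible $\alpha$, and show that it is the angle $\varphi$ of the smallest sector containing the numerical ranges of its Jacobians. We prove that (1) the method converges linearly for every $\alpha<\cos\varphi$, for nonlinear operators on any closed convex set, with the solution allowed on the boundary; (2) our stepsize and rate are optimal for this method up to universal constants; and (3) the threshold is exact for each individual operator when the model, the weighting of the loss and a constant shift may vary. The threshold carries over to stochastic surrogates. It also determines how many inner gradient steps a nonlinear model can need, independently of $L/\mu$.

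## 1 Introduction

Min-max training and policy evaluation can both be written as a problem in the predictions $z=g(\theta)$ of a model:

$$
\text{find } z_*\in\mathcal Z \text{ with } \langle F(z_*),z-z_*\rangle\ge0 \text{ for all } z\in\mathcal Z=\operatorname{cl}\{g(\theta):\theta\in\mathbb R^d\}. \tag{1}
$$

D'Orazio et al. (2025) proposed to solve (1) by handing a sequence of regression problems to an arbitrary optimizer.

> **Algorithm 1: $\alpha$-descent (D'Orazio et al., 2025).** For $t=1,2,\dots$:
> 1. Let $z_t=g(\theta_t)$, $\ \ell_t(x)=\frac12\|x-z_t+\eta F(z_t)\|^2$ and $\ell_t^*=\min_{\mathcal Z}\ell_t$.
> 2. Find any $\theta_{t+1}$ with $\ell_t(g(\theta_{t+1}))-\ell_t^*\le\alpha^2(\ell_t(z_t)-\ell_t^*)$.

They proved linear convergence when $\alpha<\mu/L$ and $z_*$ is in the relative interior of $\mathcal Z$. They also showed that every $\alpha<1$ works for gradients, and gave a VI on which $\alpha=1/\sqrt2$ diverges.

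These results leave a discontinuity. Adding an arbitrarily small rotation to an ill-conditioned gradient lowers the guaranteed tolerance from $1$ to $\mu/L$. It is natural to ask what the tolerance of a given operator really is. We show that it is the cosine of an angle $\varphi$ which measures rotation and is unchanged by linear changes of coordinates. Our contributions are as follows.

- **Convergence for all $\alpha<\cos\varphi$.** We always have $\cos\varphi\ge\mu/L$, and $\cos\varphi=1$ for gradients. No interiority assumption is needed, and the result extends to stochastic surrogates (Theorems 3.2 and 3.5).
- **Matching lower bounds.** The stepsize and rate have the right order in all of $\alpha,\varphi,\mu,L$ (Proposition 3.3). The threshold is exact operator by operator, so only gradients tolerate every $\alpha<1$ (Theorem 3.4).
- **The length of the inner loop.** For well-conditioned models, $O(1+\log(1/\cos\varphi))$ gradient steps per surrogate suffice. For an explicit two-parameter model, our count is exact up to an additive constant (Section 4).
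- **Explicit tolerances.** In min-max problems the tolerance depends on the coupling of the players and not on their own smoothness. In policy evaluation it is at least $\sqrt{1-\gamma^2}$ (Section 5).

## 2 Background and Related Work

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|x\|_\Xi^2=\langle x,\Xi x\rangle$, and $\Pi$ for the projection onto $\mathcal Z$. Let $E$ be the linear space parallel to the affine hull of $\mathcal Z$. The Jacobian $DF$ is taken along $E$. For Lipschitz $F$ it exists almost everywhere.

**Surrogate losses.** For any sequence in $\mathcal Z$, define the *excess* of step $t$ by

$$
\xi_t=\ell_t(z_{t+1})-\ell_t^*-\alpha^2\big(\ell_t(z_t)-\ell_t^*\big).
$$

An *$\alpha$-descent trajectory* is a sequence with $\xi_t\le0$ for all $t$. Throughout, $0\le\alpha<1$.

**The angle of an operator.** We apply the classical notion of a sectorial matrix (Kato, 1966) to each Jacobian. The angle-bounded operators studied by Baillon & Haddad (1977) are a related nonlinear class.

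**Definition 2.1.** The *angle* $\varphi=\varphi(F)$ is the least $\varphi\in[0,\pi/2)$ such that, for almost every $z\in\mathcal Z$, the Jacobian $A=DF(z)$ satisfies

$$
|\langle Au,v\rangle-\langle Av,u\rangle|\le\tan\varphi\,\big(\langle Au,u\rangle+\langle Av,v\rangle\big)\qquad\text{for all }u,v\in E. \tag{2}
$$

With $\zeta=u+iv$, this says $|\arg\zeta^*A\zeta|\le\varphi$. If $F$ is $\mu$-strongly monotone and $L$-Lipschitz, then $\zeta^*A\zeta$ has real part at least $\mu\|\zeta\|^2$ and modulus at most $L\|\zeta\|^2$. Hence $\cos\varphi\ge\mu/L$. If $E=\mathbb R^n$ and $A$ has symmetric part $H$ and skew part $K$, then (2) reads

$$
\|H^{-1/2}KH^{-1/2}\|\le\tan\varphi. \tag{3}
$$

**Relative errors and inner loops.** On $\mathbb R^n$, $\alpha$-descent is the gradient method with relative error $\alpha$. For minimization, see de Klerk et al. (2017) and Gannot (2022). For unconstrained gradient descent-ascent, Vasin et al. (2025) show that $\mu/L$ is the worst-case threshold over all problems with constants $\mu$ and $L$. This is the extreme case $\cos\varphi=\mu/L$ of our result.

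D'Orazio et al. (2026) prove that for *linear* models any number of inner gradient steps gives convergence, so the $\alpha$-descent analysis is loose there. Section 4 shows that for nonlinear models it can be essentially tight.

**Frequency-domain methods.** For linear $F$ on $\mathbb R^n$, sufficiency of $\alpha<\cos\varphi$ can be obtained from the resolvent bound for sectorial matrices and a small-gain argument. The difficulty lies in nonlinearity and constraints.

Our proof belongs to the multiplier tradition of Zames & Falb (1968). This was applied to optimization by Lessard et al. (2016), with exponential weights by Boczar et al. (2017), and to games by Zhang et al. (2021). In several dimensions, general Zames–Falb multipliers require a potential (Safonov & Kulkarni, 2000). We construct a multiplier that requires only (2). It draws on two ideas from analysis: the bound of area by Dirichlet energy for a harmonic extension (Douglas, 1931), and the use of a Hilbert transform in time for parabolic equations (Kaplan, 1966).

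## 3 Convergence analysis up to the angle threshold

**Assumption 3.1.** The set $\mathcal Z$ is closed and convex. The operator $F$ is $L$-Lipschitz and $\mu$-strongly monotone on $\mathcal Z$, with angle $\varphi$. We write $c=\cos\varphi$.

A continuous strongly monotone VI on a nonempty closed convex set has exactly one solution (Facchinei & Pang, 2003). We do not restrict where it lies. This matters because the bound $\|z_{t+1}-\Pi(z_t-\eta F(z_t))\|\le\alpha\eta\|F(z_t)-F(z_*)\|$, on which D'Orazio et al. (2025) rely, fails at boundary solutions. A counterexample is $F(z)=1+z$ on $[0,\infty)$ with $\eta<\alpha$ and $z_t$ small.

### 3.1 Convergence and divergence in the deterministic case

**Convergence for $\alpha<\cos\varphi$.** We state the bound for arbitrary sequences, so that it also covers violations of the descent condition.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\alpha<c$, and let*

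$$
0<\eta\le\frac{c-\alpha}{100(1-\alpha^2)L}.
$$

*Put*

$$
\varepsilon=\frac{\eta\mu}{5}\Big(1-\frac{\alpha^2}{c^2}\Big),\qquad C=\frac{8(1-\alpha^2)}{(c^2-\alpha^2)\,\varepsilon},\qquad \Delta=\tfrac12\|z_1-z_*\|^2+\eta\langle F(z_*),z_1-z_*\rangle .
$$

*Then every sequence $z_1,\dots,z_{T+1}$ in $\mathcal Z$ satisfies*

$$
\|z_{T+1}-z_*\|^2\le C\Big[(1-\varepsilon)^T\Delta+\sum_{t=1}^T(1-\varepsilon)^{T-t}\xi_t\Big]. \tag{4}
$$

*In particular, Algorithm 1 gives $\|z_{T+1}-z_*\|^2\le C(1-\varepsilon)^T\Delta$.*

In this range of $\alpha$ the distance to $z_*$ can increase, and there is no objective function to use in its place. We therefore argue over the whole trajectory. The descent condition compares $z_{t+1}$ with any point of $\mathcal Z$, and we choose an average of $z_*$ and of all iterates, *past and future*. The weights are designed so that the terms involving $F$ have the right sign after summation, by (2) and the divergence theorem, up to a small discretization error.

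**Sharpness of the stepsize and rate.** The next example uses two rotations. It extends the one-rotation examples of D'Orazio et al. (2025), where $\varphi=\pi/4$, and of Vasin et al. (2025).

**Proposition 3.3.** *Let $0\le\varphi<\pi/2$ and $0<\mu\le Lc$. There is a linear operator on $\mathbb R^4$ with constants $\mu,L,\varphi$ and solution $0$ such that:*

1. *If $\eta L\ge2(c-\alpha)/(1-\alpha^2)$, some $\alpha$-descent trajectory does not converge to $0$. This covers every $\eta>0$ when $\alpha\ge c$.*
2. *For every $\eta>0$, some $\alpha$-descent trajectory with $z_1\ne0$ has $\|z_{t+1}\|\ge(1-\eta\mu(1-\alpha/c))\|z_t\|$ for all $t$.*

Hence, for $\alpha<c$ and the best constant stepsize, the worst-case asymptotic contraction factor of the distance lies between $1-2\Gamma$ and $1-\Gamma/1000$, where

$$
\Gamma=\frac{\mu}{L}\cdot\frac{(\cos\varphi-\alpha)^2}{(1-\alpha^2)\cos\varphi}.
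$$

At $\varphi=0$ this is $\frac\mu L\frac{1-\alpha}{1+\alpha}$, the known order for inexact gradient descent. At $\cos\varphi=\mu/L\le1/2$ it has the order $(\mu/L-\alpha)^2$ of the earlier VI guarantee.

**The tolerance of a single operator.** In policy evaluation one uses weighted surrogates $\frac12\|x-z_t+\eta\Xi^{-1}F(z_t)\|_\Xi^2$ with $\Xi\succ0$. Say that $F:\mathbb R^n\to\mathbb R^n$ *tolerates* $\alpha$ if the following holds for every nonempty closed convex $\mathcal Z$, every $\Xi\succ0$ and every $w\in\mathbb R^n$: for all small $\eta$, all $\alpha$-descent trajectories of the weighted surrogates for $F-w$ converge to the solution.

**Theorem 3.4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, Lipschitz and strongly monotone. Then $F$ tolerates every $\alpha<\cos\varphi(F)$ and no $\alpha>\cos\varphi(F)$. In particular, it tolerates all $\alpha<1$ if and only if it is a gradient.*

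### 3.2 Constrained stochastic case

Let $\tilde\ell_t$ be the surrogate built from an estimate $\hat F_t$ of $F(z_t)$, and let $\tilde\ell_t^*$ be its minimum over $\mathcal Z$.

**Theorem 3.5.** *Let Assumption 3.1 hold, fix $z_1$, and let $\alpha<\alpha'<c$. Take $\eta,\varepsilon,C$ as in Theorem 3.2 with $\alpha'$ in place of $\alpha$. Suppose that for every $t$*

$$
\mathbb E\|\hat F_t-F(z_t)\|^2\le\sigma^2,\qquad \mathbb E[\tilde\ell_t(z_{t+1})-\tilde\ell_t^*]\le\alpha^2\,\mathbb E[\tilde\ell_t(z_t)-\tilde\ell_t^*].
$$

*Then*

$$
\mathbb E\|z_{T+1}-z_*\|^2\le C(1-\varepsilon)^T\Delta+\frac{1000}{(c^2-\alpha'^2)^3(\alpha'^2-\alpha^2)}\cdot\frac{\sigma^2}{\mu^2}.
$$

The stochastic theorem of D'Orazio et al. (2025) allows the noise to grow with the distance to $z_*$, but it needs $\mathcal Z=\mathbb R^n$ and $\alpha<\sqrt{\eta\mu}$.

Our neighbourhood does not shrink with $\eta$, and for fixed $\alpha>0$ it cannot. Take $F(z)=\mu z$ on $\mathbb R$, independent symmetric noise $\pm\sigma$, and the admissible update $z_{t+1}=z_t-\eta\hat F_t+\alpha\eta|\hat F_t|$. Since $\mathbb E|\hat F_t|\ge\sigma$, we get $\liminf_t\mathbb Ez_t\ge\alpha\sigma/\mu$ whenever $\eta\mu\le1$.

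## 4 Gradient descent on the nonlinear least-squares surrogate

Let $F$ satisfy Assumption 3.1 on $\mathbb R^n$. Following Sakos et al. (2023), suppose that $Dg$ is Lipschitz and that the singular values of $Dg^\top$ lie in $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. Let Surr-GD($k$) be the method that takes $k$ gradient steps of size $\sigma_{\max}^{-2}$ on $\ell_t\circ g$, starting from $\theta_t$. Put $q=1-\sigma_{\min}^2/\sigma_{\max}^2$.

**Proposition 4.1.** *If $q^k<\cos\varphi$, then for every $\theta_1$ and all sufficiently small $\eta$, the predictions of Surr-GD($k$) converge linearly to $z_*$.*

The condition number of $F$ does not appear in this requirement on $k$. The angle cannot be removed from it, even though the inner solver is no longer adversarial.

**Proposition 4.2.** *There is a smooth $g:\mathbb R^2\to\mathbb R^2$ satisfying these assumptions with $q=15/16$ and having the following property. Let $F$ be the rotation by $\varphi\in(0,\pi/2)$, so that $z_*=0$. If $q^k>\frac52\cos\varphi$, then for all sufficiently small $\eta$, every run of Surr-GD($k$) with $\|z_1\|\ge1$ has $\|z_t\|\ge1$ for all $t$.*

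For this model, put $k_*=\log(1/\cos\varphi)/\log(1/q)$. Every $k>k_*$ succeeds and every $k\le k_*-15$ fails. The model is a twist of the plane, in the spirit of the spiral example of Tsitsiklis & Van Roy (1997), but its prediction set is all of $\mathbb R^2$.

## 5 Applications

### 5.1 Min-max problems

Let $F=(\nabla_xf,-\nabla_yf)$ with $f\in C^2$. Suppose $\nabla^2_{xx}f\succeq\mu_xI$, $-\nabla^2_{yy}f\succeq\mu_yI$ and $\|\nabla^2_{xy}f\|\le L_{xy}$. The symmetric part of $DF$ is block diagonal and its skew part is the coupling. So (3) gives $\tan\varphi\le L_{xy}/\sqrt{\mu_x\mu_y}$, and Theorem 3.2 applies whenever

$$
\alpha^2<\frac{\mu_x\mu_y}{\mu_x\mu_y+L_{xy}^2}.
$$

The players' own smoothness constants affect the stepsize but not this tolerance. When $\mu_x=\mu_y$, a scaled rotation shows that the bound is exact.

### 5.2 Projected Bellman error

Here $F(z)=\Xi(z-r_\pi-\gamma P_\pi z)$, where $\Xi\succ0$ is the diagonal matrix of the stationary distribution (Bertsekas, 2009). The usual constants in the $\Xi$-norm are $\mu=1-\gamma$ and $L=1+\gamma$. With these, the earlier guarantee requires $\alpha<(1-\gamma)/(1+\gamma)$.

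Since $P_\pi$ is nonexpansive in that norm, the ratio $\zeta^*\Xi(I-\gamma P_\pi)\zeta/\zeta^*\Xi\zeta$ lies in the disc of centre $1$ and radius $\gamma$. Thus $\cos\varphi\ge\sqrt{1-\gamma^2}$. At $\gamma=0.99$, the tolerance for small outer steps rises from about $0.005$ to about $0.14$.

For a reversible chain, $\Xi P_\pi$ is symmetric and every $\alpha<1$ is tolerated. This agrees with the observation of Ollivier (2018) that temporal difference learning is then a gradient method.

## 6 Conclusion

The accuracy that surrogate methods need is set by the angle of the operator, while the condition number affects only the stepsize and the speed. This places minimization and the hardest strongly monotone VIs at the two ends of one scale, with a sharp threshold at every point. We have not optimized the numerical constants or the prefactor $C$, and the analysis relies on the convexity of $\mathcal Z$.

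## A Proofs

### A.1 Normalization and parameters

Sections A.1–A.4 prove Theorem 3.2. Translate so that $z_*=0$. Replacing $F$ by its projection onto $E$ changes neither the VI nor differences of $\ell_t$ on $\mathcal Z$. We may therefore assume that $\mathcal Z$ has nonempty interior. Define $a>0$ and the other parameters by

$$
a^2=\frac{\alpha^2+c^2}{2},\qquad b=1-a^2,\qquad \vartheta=\frac b{1-\alpha^2},\qquad h=\frac\eta\vartheta,\qquad \beta=\frac1\vartheta-1=\frac{c^2-\alpha^2}{2b},
$$

$$
\nu=\frac{\mu}{4b}\Big(1-\frac{\alpha^2}{c^2}\Big)=\frac\mu2\Big(1-\frac{a^2\tan^2\varphi}{b}\Big),\qquad \rho=e^{-r}=\sqrt{1-\varepsilon}.
$$

We have $\frac12\le\vartheta<1$, $\ c\le\sqrt2\,a\le c+\alpha$, $\ (c-\alpha)/(1-\alpha^2)\le c$ and $0<\nu\le\mu/2$. The stepsize condition then gives

$$
\eta L\le \frac a{70},\qquad ahL\le\frac\beta{70},\qquad \varepsilon\le\frac1{500},\qquad \frac54\varepsilon\le h\nu b\le b. \tag{5}
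$$

Write $F(z)=F(0)+\nu z+G(z)$. Then $G(0)=0$, and $G$ is $L$-Lipschitz because $L^2-2\nu\mu+\nu^2\le L^2$.

Let $x=a\tan\varphi/\sqrt b$. Then $\nu/\mu=(1-x^2)/2\le1-x$. For $A=DF(z)$ and $Q=\langle Au,u\rangle+\langle Av,v\rangle$, strong monotonicity gives
$xQ\le(1-\nu/\mu)Q\le Q-\nu(\|u\|^2+\|v\|^2)$.
By (2), the Jacobian $B=DG(z)$ therefore satisfies, almost everywhere,

$$
\frac a{\sqrt b}\,|\langle Bu,v\rangle-\langle Bv,u\rangle|\le\langle Bu,u\rangle+\langle Bv,v\rangle. \tag{6}
$$

For a frequency $\omega\in\mathbb R$, put

$$
s=-r+i\omega,\qquad m=ar+\sqrt{r^2+b\omega^2}=ar+\sqrt{a^2r^2+b|s|^2},\qquad M=as+m.
$$

Then $r\le m\le2|s|$ and $|M|=|s|$. Since $s^2+2rs=-|s|^2$, we also have

$$
m^2-2arm+b(s^2+2rs)=0. \tag{7}
$$

We use one letter for a Fourier multiplier and its symbol. Differentiation has symbol $i\omega$.

### A.2 An inequality along paths

**Lemma A.1.** *Let $z:\mathbb R\to\mathcal Z$ be bounded, with $Y(\tau)=e^{r\tau}z(\tau)$ in $H^1(\mathbb R)$. Put $W(\tau)=e^{r\tau}G(z(\tau))$. Then $\int\langle W,MY\rangle\,d\tau\ge0$.*

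*Proof.* **Smoothing.** Let $\chi$ be a smooth probability density with compact support in the interior of $\mathcal Z$. Define $G_j(z)=\int G((1-\frac1j)z+\frac xj)\chi(x)\,dx$, minus its value at $0$. For $j\ge2$ this map is smooth near $\mathcal Z$ and $L$-Lipschitz. It satisfies (6), which is preserved by nonnegative combinations. Also $G_j\to G$ pointwise and $\|G_j(z)\|\le L\|z\|$. By dominated convergence we may assume that $G$ is smooth.

**Extension to a half-plane.** For $y>0$, define $U$ by $e^{r\tau}U(\tau,y)=(e^{-ym}Y)(\tau)$. We claim that $U$ takes values in $\mathcal Z$.

Let $T_y>0$ be the $\frac12$-stable random variable with $\mathbb Ee^{-\lambda T_y}=e^{-y\sqrt\lambda}$ for $\lambda\ge0$. Then $e^{-ym}$ is convolution with the nonnegative kernel

$$
k_y(\tau)=e^{-ary}\,\mathbb E\Big[e^{-r^2T_y}(4\pi bT_y)^{-1/2}e^{-\tau^2/(4bT_y)}\Big].
$$

So $U(\cdot,y)$ is the convolution of $z$ with $e^{-r\tau}k_y(\tau)$. This kernel has mass $e^{-ary}\,\mathbb Ee^{-a^2r^2T_y}=e^{-2ary}\le1$. The claim follows because $\mathcal Z$ is closed, convex and contains $0$.

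**The divergence identity.** By (7), $U$ solves

$$
U_{yy}+2arU_y+b(U_{\tau\tau}+2rU_\tau)=0.
$$

Put $J_1=e^{2r\tau}\langle G(U),bU_\tau+aU_y\rangle$ and $J_2=e^{2r\tau}\langle G(U),U_y-aU_\tau\rangle$. In $\partial_\tau J_1+\partial_yJ_2$, the terms in which $G$ is not differentiated cancel by this equation. With $B=DG(U)$, what remains is

$$
e^{2r\tau}\Big[b\langle BU_\tau,U_\tau\rangle+\langle BU_y,U_y\rangle+a\big(\langle BU_\tau,U_y\rangle-\langle BU_y,U_\tau\rangle\big)\Big].
$$

This is nonnegative, by (6) with $u=\sqrt b\,U_\tau$ and $v=U_y$.

For $y>0$, the function $e^{-ym}Y$ depends smoothly on $y$ in every Sobolev space. Since $G$ is Lipschitz and $G(0)=0$, each term above is a product of two $L^2$ functions of $\tau$. Integrating in $\tau$ shows that $I(y)=\int J_2\,d\tau$ is nondecreasing.

In $H^1$, the function $e^{-ym}Y$ tends to $0$ as $y\to\infty$ and to $Y$ as $y\to0$. Hence $0=I(\infty)\ge I(0+)=-\int\langle W,(m+as)Y\rangle\,d\tau$. ∎

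### A.3 Averaging the trajectory

For sequences indexed by $\mathbb Z$, let $\langle x,z\rangle_\rho=\sum_t\rho^{-2t}\langle x_t,z_t\rangle$. Symbols refer to the Fourier series of $(\rho^{-t}z_t)$. The shift $(Sz)_t=z_{t+1}$ thus has symbol $e^s$. Put

$$
D=|e^s-1|^2=1+\rho^2-2\rho\cos\omega,\qquad \delta_0=\frac{a^2\varepsilon}{b\rho^2}.
$$

By (5) we have $\varepsilon\le b$, that is, $\rho^2\ge a^2$. Hence $1-\delta_0=(\rho^2-a^2)/(b\rho^2)\in[0,1)$.

**Lemma A.2.** *There is a power series $p$ with nonnegative coefficients and $p(1+\rho^2)\le1-\delta_0$ such that $P=p(S+\rho^2S^{-1})$ has the following properties. It maps bounded sequences in $\mathcal Z$ to sequences in $\mathcal Z$. The symbol $\delta$ of $1-P$ is real and satisfies*

$$
\delta\ge\delta_0,\qquad b\rho^2\delta^2-a^2\varepsilon\delta=a^2D(1-\delta). \tag{8}
$$

*Proof.* Define polynomials by $p_0=0$ and

$$
2\rho^2p_{j+1}(X)=\rho^2-a^2+a^2Xp_j(X)+b\rho^2p_j(X)^2.
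$$

Their coefficients are nonnegative and nondecreasing in $j$. At $X=1+\rho^2$ the recursion has fixed points $1$ and $1-\delta_0$, so $p_j(1+\rho^2)\le1-\delta_0$ by induction. The polynomials therefore converge uniformly on $|X|\le1+\rho^2$ to a series $p$ that solves the fixed-point equation.

As a series in $S$ and $S^{-1}$, the operator $P$ has nonnegative coefficients with sum $p(1+\rho^2)\le1$. This gives the first property, because $0\in\mathcal Z$.

The symbol of $P$ is $p(2\rho\cos\omega)$, which is real and at most $1-\delta_0$. At $X=2\rho\cos\omega=1+\rho^2-D$, the fixed-point equation reads $b\rho^2(p-1)(p-1+\delta_0)=a^2Dp$. This is (8). ∎

Define

$$
N=(S-1)-b(SP-1)=a^2(S-1)+bS(1-P).
$$

The next lemma transfers Lemma A.1 from $M$ to $N$.

**Lemma A.3.** *If $z$ is a bounded sequence in $\mathcal Z$ with $\|z\|_\rho<\infty$, then*

$$
\langle G(z),Nz\rangle_\rho\ge-13\,aL\,\|(S-1)z\|_\rho^2 .
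$$

*Proof.* **Comparison of symbols.** We first show that, for all real $\omega$,

$$
|N|\le4a|s|,\qquad |N-aM|\le8a|s|^2. \tag{9}
$$

Since $\operatorname{Re}s<0$, we have $|e^s-1|\le|s|$ and $|e^s-1-s|\le|s|^2/2$. It follows that $0\le|s|-\rho\sqrt D\le\frac32|s|^2$. Also $0\le r-\varepsilon/2\le r^2$.

Put $\tilde m=b\rho^2\delta/a$ and $R=\sqrt{a^2\varepsilon^2/4+b\rho^2D}$. By (8),

$$
\tilde m=\tfrac12a\varepsilon+\sqrt{R^2-aD\tilde m}.
$$

In particular $0\le\tilde m\le\min(m,2R)$, and so

$$
R-\sqrt{R^2-aD\tilde m}\le aD\tilde m/R\le2|s|^2.
$$

The triangle inequality in $\mathbb R^2$ and $a^2+b=1$ give $\sqrt{a^2r^2+b|s|^2}-R\le\frac32|s|^2$. Adding these bounds to $a(r-\varepsilon/2)\le|s|^2$ yields $0\le m-\tilde m\le\frac92|s|^2$. Now

$$
N/a=a(e^s-1)+e^{r+i\omega}\tilde m,\qquad N/a-M=a(e^s-1-s)+(e^{r+i\omega}-1)\tilde m+(\tilde m-m).
$$

Since $|e^{r+i\omega}-1|\le e^r|s|$, $\ \tilde m\le2|s|$ and $e^r\le1.01$, we obtain (9).

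**From sums to integrals.** Interpolate $z$ linearly between integers, and define $Y,W$ as in Lemma A.1. Put $\|Y\|_+^2=\int\|Y'-rY\|^2$. This is the squared $L^2$ norm with Fourier weight $|s|^2$, so it dominates $\int\|Y'\|^2$. We have

$$
\|Y\|_+^2=\int e^{2r\tau}\|\dot z\|^2\,d\tau\le e^{2r}\|(S-1)z\|_\rho^2,\qquad \|W\|_+\le L\|Y\|_+.
$$

The symbol $N$ acts on $L^2(\mathbb R)$ as an absolutely convergent combination of integer translations. The function $f=\langle W,NY\rangle$ lies in $W^{1,1}(\mathbb R)$, and $\sum_tf(t)=\langle G(z),Nz\rangle_\rho$. Lemma A.1 and (9) give

$$
\int f\ge-8a\|W\|_+\|Y\|_+.
$$

Let $\psi(\tau)=\tau-\lfloor\tau\rfloor-\frac12$. Integrate by parts on each unit interval, and use that multiplication by $\psi$ commutes with integer translations. This gives

$$
\sum_tf(t)-\int f=\int\psi f'=\int\psi\,\big(\langle W',NY\rangle+\langle N^*W,Y'\rangle\big).
$$

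By (9) and $|\psi|\le\frac12$, the last integral is at least $-4a\|W\|_+\|Y\|_+$. The lemma follows because $12e^{2r}\le13$. ∎

### A.4 Proof of Theorem 3.2

**Step 1: extend the sequence.** Put $z_t=0$ for $t\le0$. At these times $0$ minimizes $\ell_t$ over $\mathcal Z$. Hence $\xi_t=0$ for $t<0$, and $\xi_0=\Delta$. Write $v_t=z_{t+1}-z_t$.

For $t>T$, let $z_{t+1}$ solve the strongly monotone VI

$$
\langle v_t+\eta F(z_{t+1}),x-z_{t+1}\rangle\ge0\qquad\text{for all }x\in\mathcal Z.
$$

Taking $x=0$ gives $\|z_{t+1}\|\le\|z_t\|/(1+\eta\mu)$. Since $1/(1+\eta\mu)<\rho^2$, both $\sum_t\rho^{-2t}\|z_t\|$ and $\|z\|_\rho$ are finite. Moreover, for $t>T$ and $x\in\mathcal Z$,

$$
\ell_t(x)-\ell_t(z_{t+1})\ge\eta\langle F(z_t)-F(z_{t+1}),x-z_{t+1}\rangle+\tfrac12\|x-z_{t+1}\|^2\ge-\tfrac12\eta^2L^2\|v_t\|^2.
$$

By (5), this implies

$$
2\xi_t/\vartheta\le ahL\|v_t\|^2\qquad(t>T). \tag{10}
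$$

**Step 2: test each surrogate at the averaged trajectory.** Let $u=(SP-1)z$. By Lemma A.2 and convexity, $z_t+\vartheta u_t\in\mathcal Z$. Therefore

$$
\ell_t(z_{t+1})-\ell_t(z_t)\le\xi_t+(1-\alpha^2)\big(\ell_t(z_t+\vartheta u_t)-\ell_t(z_t)\big).
$$

Expand the squares, multiply by $2/\vartheta$, and use $v-bu=Nz$. We get

$$
2h\langle F(z_t),(Nz)_t\rangle+(1+\beta)\|v_t\|^2-b\|u_t\|^2\le2\xi_t/\vartheta. \tag{11}
$$

**Step 3: sum with weights $\rho^{-2t}$.** We treat the three parts of $F(z)=F(0)+\nu z+G(z)$ in turn.

*The constant part.* Put $\Lambda(x)=\sum_t\rho^{-2t}\langle F(0),x_t\rangle$. Then $\Lambda(z)\ge0$ because $0$ solves the VI. On the $\ell^1$ space with weights $\rho^{-2t}$, the operator $S+\rho^2S^{-1}$ has norm at most $1+\rho^2$, and $\Lambda\circ S=\rho^2\Lambda$. The series for $P$ thus converges on this space, and

$$
\Lambda(Nz)=\big[-a^2\varepsilon+b\rho^2\big(1-p(1+\rho^2)\big)\big]\Lambda(z)\ge0.
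$$

*The nonlinear part.* Lemma A.3 gives $2h\langle G(z),Nz\rangle_\rho\ge-26\,ahL\|v\|_\rho^2$.

*The linear part.* We combine it with $\|v\|_\rho^2-b\|u\|_\rho^2$. Using $\rho\cos\omega=1-\frac12(D+\varepsilon)$ and then (8), the symbol of the latter form is

$$
D-b|e^s-1-e^s\delta|^2=a^2D+b\delta(D-\varepsilon)-b\rho^2\delta^2=\delta(D-\varepsilon).
$$

Since $a^2\varepsilon\le b\delta$, we also have

$$
2\operatorname{Re}N=2b\delta-(a^2+b\delta)(D+\varepsilon)\ge b\delta(1-\varepsilon)-a^2D-b\delta D.
$$

By (5), it follows that

$$
2h\nu\operatorname{Re}N+\delta(D-\varepsilon)\ge\delta\big[h\nu b(1-\varepsilon)-\varepsilon\big]+\delta D(1-h\nu b)-h\nu a^2D\ge-ahL\,D.
$$

Parseval's identity gives $2h\nu\langle z,Nz\rangle_\rho+\|v\|_\rho^2-b\|u\|_\rho^2\ge-ahL\|v\|_\rho^2$.

**Step 4: conclude.** Inserting these three bounds and (10) into the weighted sum of (11) gives

$$
(\beta-28\,ahL)\,\|v\|_\rho^2\le\frac2\vartheta\sum_{t=0}^T\rho^{-2t}\xi_t.
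$$

By (5), the coefficient on the left is at least $\beta/2$. Also $4/(\vartheta\beta)=8(1-\alpha^2)/(c^2-\alpha^2)$. Finally $z_{T+1}=-\sum_{t>T}v_t$, so Cauchy–Schwarz gives $\|z_{T+1}\|^2\le\rho^{2T}\|v\|_\rho^2/\varepsilon$. This proves (4). ∎

### A.5 Proof of Proposition 3.3

On $\mathbb C^2=\mathbb R^4$, take $F=e^{i\varphi}\operatorname{diag}(\mu/c,L)$. It has the stated constants. Start on the complex coordinate axis whose multiplier has modulus $\lambda\in\{\mu/c,L\}$.

On that axis, the admissible next points form the disc with centre $(1-\eta\lambda e^{i\varphi})z_t$ and radius $\alpha\eta\lambda\|z_t\|$. Choosing a point of the disc farthest from $0$ multiplies the norm by

$$
|1-\eta\lambda e^{i\varphi}|+\alpha\eta\lambda\ge1-\eta\lambda(c-\alpha).
$$

Taking $\lambda=\mu/c$ proves the second claim. If the factor for $\lambda=L$ is less than $1$, then $1-2\eta Lc+\eta^2L^2<(1-\alpha\eta L)^2$. This says $\eta L(1-\alpha^2)<2(c-\alpha)$, which proves the first claim. ∎

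### A.6 Proof of Theorem 3.4

The substitution $z'=\Xi^{1/2}z$, $F'=\Xi^{-1/2}F$ turns the weighted surrogate into the Euclidean one and preserves (2). Shifting $F$ or restricting it to $\mathcal Z$ does not increase the angle. So Theorem 3.2 shows that every $\alpha<\cos\varphi$ is tolerated.

Now let $\cos\varphi<\alpha<1$. Choose a point, taken as the origin, at which $DF$ has angle $\varphi_0$ with $\cos\varphi_0<\alpha$. Let $w=F(0)$, and let $\Xi$ be the symmetric part of $DF(0)$. After the substitution, $DF(0)=I+K$ with $K$ skew, and $\|K\|=\tan\varphi_0$ by (3).

Let $\mathcal Z$ be a plane through $0$ on which $K$ acts as $\tan\varphi_0$ times a quarter turn. Let $\bar F$ be the projection of $F-w$ onto $\mathcal Z$. As $z\to0$ in $\mathcal Z$,

$$
\frac{\langle\bar F(z),z\rangle}{\|\bar F(z)\|\,\|z\|}\to\cos\varphi_0 .
$$

Fix a small circle about $0$ on which this ratio lies in $(0,\alpha_1]$ for some $\alpha_1<\alpha$. From a point $z$ of the circle, the admissible next points form the disc with centre $z-\eta\bar F(z)$ and radius $\alpha\eta\|\bar F(z)\|$. The centre is within $\alpha_1\eta\|\bar F(z)\|+O(\eta^2)$ of the circle, uniformly in $z$. For all small $\eta$ the disc therefore meets the circle, and some trajectory stays on the circle forever.

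Finally, $\varphi=0$ means that $DF$ is symmetric everywhere, which on $\mathbb R^n$ means that $F$ is a gradient. ∎

### A.7 Proof of Theorem 3.5

Fix $t$. Let $e=\hat F_t-F(z_t)$, let $\tilde x$ minimize $\tilde\ell_t$ over $\mathcal Z$, and put $X=\mathbb E[\tilde\ell_t(z_t)-\tilde\ell_t^*]$. For $x\in\mathcal Z$,

$$
\tfrac12\|x-\tilde x\|^2\le\tilde\ell_t(x)-\tilde\ell_t^*,\qquad \ell_t(x)-\ell_t(z_t)=\tilde\ell_t(x)-\tilde\ell_t(z_t)-\eta\langle e,x-z_t\rangle. \tag{12}
$$

The first relation gives $\mathbb E\|z_t-\tilde x\|^2\le2X$ and $\mathbb E\|z_{t+1}-z_t\|^2\le8X$. Since $X\le\frac12\eta^2\mathbb E\|\hat F_t\|^2$, all second moments are finite by induction.

Taking $x=z_{t+1}$ in the second relation gives

$$
\mathbb E[\ell_t(z_{t+1})-\ell_t(z_t)]\le-(1-\alpha^2)X+\eta\sigma\sqrt{8X}.
$$

Combining both relations and optimizing over $x$ gives

$$
\mathbb E[\ell_t(z_t)-\ell_t^*]\le X+\eta\sigma\sqrt{2X}+\tfrac12\eta^2\sigma^2.
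$$

The excess defined with $\alpha'$ is $\xi_t=\ell_t(z_{t+1})-\ell_t(z_t)+(1-\alpha'^2)(\ell_t(z_t)-\ell_t^*)$. Hence

$$
\mathbb E\xi_t\le-(\alpha'^2-\alpha^2)X+3\eta\sigma\sqrt{2X}+\tfrac12\eta^2\sigma^2\le\frac{5\eta^2\sigma^2}{\alpha'^2-\alpha^2}.
$$

Inequality (4) holds on every sample path. Take expectations, use $\sum_{j\ge0}(1-\varepsilon)^j=1/\varepsilon$, and substitute the values of $C$ and $\varepsilon$. ∎

## B Nonlinear least squares

Let $\theta^0=\theta_t,\dots,\theta^k=\theta_{t+1}$ be the inner iterates, and put $e_j=g(\theta^j)-z_t+\eta F(z_t)$. Then $e_0=\eta F(z_t)$ and $\|\theta^{j+1}-\theta^j\|\le\|e_j\|/\sigma_{\max}$. Since $Dg$ is Lipschitz,

$$
e_{j+1}=\big(I-\sigma_{\max}^{-2}Dg(\theta^j)Dg(\theta^j)^\top\big)e_j+O(\|e_j\|^2), \tag{13}
$$

with a constant that depends only on $g$.

**Proof of Proposition 4.1.** Fix $\alpha\in(q^k,\cos\varphi)$. By (13), there is $\bar e>0$ such that $\eta\|F(z_t)\|\le\bar e$ implies $\|e_k\|\le\alpha\|e_0\|$. This is the $\alpha$-descent condition on $\mathbb R^n$.

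Suppose that the condition holds at all steps before $t$. Theorem 3.2 then gives $\|z_t-z_*\|^2\le C\Delta=O(1/\eta)$, uniformly in $t$. Hence $\eta\|F(z_t)\|\le\eta L\|z_t-z_*\|=O(\sqrt\eta)$, which is at most $\bar e$ for small $\eta$. By induction every step satisfies the condition, and Theorem 3.2 gives linear convergence. ∎

**Proof of Proposition 4.2.** Identify $\mathbb R^2$ with $\mathbb C$ and put $g(\theta)=\theta e^{i\psi(|\theta|)}$. Here $\psi$ is smooth, and $x\psi'(x)$ takes values in $[-\frac32,0]$, equals $-\frac32$ on $[1,2]$, and vanishes outside $[\frac12,3]$.

In the polar orthonormal frames at $\theta$ and $g(\theta)$,

$$
Dg=\begin{pmatrix}1&0\\ |\theta|\psi'(|\theta|)&1\end{pmatrix}.
$$

Its singular values lie in $[\frac12,2]$, so $q=15/16$. The map $g$ is smooth and is linear outside a compact set, so $Dg$ is Lipschitz. On the annulus $1\le\|z\|\le2$, in the polar frame at $z$,

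$$
I-\tfrac14Dg\,Dg^\top=q\,uu^\top,\qquad u=\tfrac1{\sqrt5}(2,1)^\top,\qquad F(z)=\|z\|(\cos\varphi,\sin\varphi)^\top.
$$

The inner iterates move by $O(\eta)$ there, so (13) gives $z_{t+1}=z_t-\eta(I-q^kuu^\top)F(z_t)+O(\eta^2)$. Uniformly on the annulus,

$$
\|z_{t+1}\|-\|z_t\|=\eta\|z_t\|\Big[\tfrac25q^k(2\cos\varphi+\sin\varphi)-\cos\varphi\Big]+O(\eta^2).
$$

Since $2\cos\varphi+\sin\varphi\ge1$, the bracket is positive. So for small $\eta$ the norm increases on the annulus.

Everywhere in the plane we have $\|e_{j+1}-e_j\|\le\|e_j\|$, and hence $\|z_{t+1}-z_t\|\le2^k\eta\|z_t\|$. If $\eta\le2^{-k-1}$, a point of norm at least $2$ therefore moves to a point of norm at least $1$. The set $\{\|z\|\ge1\}$ is thus invariant. ∎
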